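# The Critical Constraint for Excluding Narrow Spurious Maximizers in Two-Component Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two normal components, with ratio of standard deviations at least $c_n$, are fitted to $n$ observations from a finite normal mixture whose largest component variance is $v\ne1$ times the population variance. A necessary and sufficient condition on $c_n$ is found for the local maximizers with positive weights and a small ratio to disappear with probability tending to one. If the true density is nowhere tangent to the normal density with the same mean and variance, the critical rate is $n^{-1/3}$, $n^{-(1-v)+o(1)}$ or $1/\log n$, according as $v<2/3$, $2/3\le v<1$ or $v>1$. The condition remains necessary when more components are fitted.

## 1. Introduction

Write $\varphi_{\mu,\sigma}$ for the $N(\mu,\sigma^2)$ density and $\varphi=\varphi_{0,1}$. Let $\Gamma$ be the set of parameters $\gamma$ of the mixtures $p_m(x;\gamma)=\sum_{j=1}^m\alpha_j\varphi_{\mu_j,\sigma_j}(x)$. For a sample $X_1,\dots,X_n$, put

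$$L(\gamma)=\sum_{i=1}^n\log p_m(X_i;\gamma),\qquad \rho(\gamma)=\min_{i,j}\frac{\sigma_i}{\sigma_j},\qquad \Gamma_c=\{\gamma\in\Gamma:\rho(\gamma)\ge c\}.$$

Hathaway (1985) restricted $L$ to $\Gamma_c$ for two purposes. One was to obtain a consistent global maximizer. The other was to remove the local maximizers with very unequal standard deviations that Day (1969) had traced to small, tight groups of observations. Hathaway asked how fast $c$ may decrease without defeating the first purpose. After work by Tan, Chen and Zhang (2007), Tanaka (2009) showed that $c_n=\exp(-n^d)$ is allowed for every $0<d<1$.

This note asks how fast $c$ may decrease without defeating the second purpose. Call $\gamma$ an *$\varepsilon$-spurious maximizer over $\Gamma_c$* if it is a local maximizer of $L$ relative to $\Gamma_c$, all its weights are positive, and $\rho(\gamma)\le\varepsilon$. Zero weights are excluded because the corresponding standard deviations are arbitrary. Maximizers on the boundary $\rho=c$ are included. The constraint can itself create such points, so even for a small fixed $c$ it is not evident that the second purpose is achieved.

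The question does not seem to have been studied. García-Escudero, Gordaliza, Matrán and Mayo-Iscar (2015) recommend detecting spurious solutions by monitoring the fit as the constraint varies. Améndola, Drton and Sturmfels (2016) construct special samples with arbitrarily many critical points. Jin et al. (2016) and Balanov and Bendory (2026) study local maxima when the variances are known and equal, in which case narrow components cannot occur.

Section 2 defines a rate $c_n^*$ and constructs spurious maximizers at and below it for every $m\ge2$. Section 3 shows that for $m=2$ they disappear above it.

## 2. The critical rate

Throughout, the $X_i$ are independent with density $f$, a finite normal mixture with any number of components. The problem is invariant under changes of location and scale, so $f$ is taken to have mean 0 and variance 1. Let $v$ be its largest component variance. **It is assumed throughout that $v\neq1$.** In particular, $f$ is not normal.

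As $|x|\to\infty$,

$$(\log f)'(x)\sim -x/v. \tag{2.1}$$

Hence $f/\varphi$ tends to 0 in both tails if $v<1$, and to $\infty$ if $v>1$. The analytic function $f-\varphi$ has integral zero, so its set of real zeros is finite and nonempty. Let $k$ be the largest multiplicity of these zeros.

Put $S(x)=\Pr(|X_1|>x)$ and define $b_n$ by $S(b_n)=1/n$, so that $b_n^2\sim2v\log n$. The critical rate is

$$c_n^*=\max\Big\{n^{-1/(2k+1)},\ \min\Big(t_n,\frac1{\log n}\Big)\Big\},\qquad t_n=\frac{e^{b_n^2/2}}{n}=n^{v-1+o(1)}. \tag{2.2}$$

When all zeros are simple, this becomes, for large $n$,

$$c_n^*=\begin{cases}n^{-1/3},& v<2/3,\\ n^{-(1-v)+o(1)},&2/3\le v<1,\\ 1/\log n,&v>1.\end{cases}$$

The first term in (2.2) comes from the points where $f$ meets $\varphi$. In a window of width $\omega$ around such a point, the sampling error $(n\omega)^{-1/2}$ competes with the discrepancy $\omega^k$. For $k=1$ this is the cube-root balance of Chernoff (1964) and Kim and Pollard (1990). The second term comes from extreme observations, which also cause the false maxima of the Cauchy likelihood (Reeds, 1985).

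Below, $P$ and $P_n$ denote integration against the true and empirical distributions, and $D_n(x)=(P_n-P)(-\infty,x]$. We write $K(z)=e^{-z^2/2}$, and $C$ is a constant that may change from line to line.

Let $Y_1,Y_2,\dots$ be the observations in decreasing order of absolute value. By (2.1), $nS(b_n+y/b_n)\to e^{-y/v}$. The Poisson limit for extremes (Leadbetter, Lindgren and Rootzén, 1983) then shows that, for fixed $N$, the vector

$$\big(b_n(|Y_j|-b_n)\big)_{j\le N} \tag{2.3}$$

has a limit law whose density is positive on the set of strictly decreasing vectors.

**THEOREM 2.1.** *Let $m\ge2$, $v\ne1$, $\varepsilon>0$ and $c_n\in(0,1]$. Let $N_n$ be the number of $\varepsilon$-spurious maximizers over $\Gamma_{c_n}$.*

*(a) If $c_n=O(c_n^*)$, then $\liminf\Pr(N_n\ge1)>0$.*

*(b) If $c_n=o(c_n^*)$, then $N_n\to\infty$ in probability.*

**PROOF.** By passing to subsequences, it suffices to prove (a) and (b) with $c_n^*$ replaced by each of the two terms of the maximum in (2.2). For the second term we may assume $c_n\ge1/n$, since smaller values are covered by the first.

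In both constructions the $m$th component is $\varphi_{\nu,\tau}$, where

$$\nu=\bar X+\xi_1/\sqrt n,\qquad \tau=\hat\sigma+\xi_2/\sqrt n,\qquad \xi\in[-1,1]^2,$$

and $\bar X,\hat\sigma^2$ are the mean and variance of $P_n$. Uniformly in $\xi$,

$$\sum_i\log\varphi_{\nu,\tau}(X_i)=L_0-\tfrac12\xi_1^2-\xi_2^2+o_P(1), \tag{2.4}$$

where $L_0$ is the maximized one-component log-likelihood.

*Components at a zero of $f-\varphi$.* Let $x_0$ be a zero of multiplicity $k$, and put $f_0=f(x_0)$ and $\omega=\max(c_n,n^{-1/2})$. Then $\omega\to0$ and $n\omega\to\infty$. We may assume that $n\omega^{2k+1}$ has a finite limit, which is zero in case (b).

For $\theta=(A_j,u_j,s_j)_{j<m}$ with $A_j,s_j>0$, define

$$\kappa_\theta(y)=\sum_{j<m}A_jK\Big(\frac{y-u_j}{s_j}\Big),\qquad h(x)=\frac{\kappa_\theta((x-x_0)/\omega)}{\sqrt{n\omega f_0}},\qquad p=\frac{(1+h)\varphi_{\nu,\tau}}{1+\int h\varphi_{\nu,\tau}}.$$

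Then $p$ is a normal mixture with positive weights, with $\sigma_m=\tau$ and $\sigma_j^{-2}=\tau^{-2}+(\omega s_j)^{-2}$. Conversely, dividing by the $m$th term puts every mixture with positive weights and $\sigma_j<\sigma_m$ $(j<m)$ in this form. Thus $(\xi,\theta)$ are local coordinates on $\Gamma$.

For $l=0,1,\dots$, let $B_l$ be the box

$$|A_j-1|\le\tfrac12,\qquad |u_j-j-lm|\le\tfrac13,\qquad |s_j-3|\le1\qquad(j<m),$$

and let $\theta_l$ be its center. With probability tending to one, $c_n\le\omega<\rho<5\omega<\varepsilon$ throughout these boxes.

The local empirical process

$$W_n(y)=\{n/(\omega f_0)\}^{1/2}\{D_n(x_0+\omega y)-D_n(x_0)\}$$

converges weakly on bounded intervals to a two-sided Brownian motion $W$, and $EW_n(y)^2\le C|y|$. Consequently, uniformly on any finite union of boxes,

$$n(P_n-P)h=-\int\kappa_\theta'W_n\ \Rightarrow\ \int\kappa_\theta\,dW,\qquad nP_nh^2=\int\kappa_\theta^2+o_P(1).$$

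Also $n\int h(f-\varphi)\to d\int y^k\kappa_\theta(y)\,dy$ for a constant $d$, which is zero in case (b). The remaining quantities are negligible:

$$n\int h(\varphi-\varphi_{\nu,\tau})=O_P(\omega^{1/2}),\qquad n\Big(\int h\varphi_{\nu,\tau}\Big)^2=O_P(\omega),\qquad \sup h\to0.$$

Expanding $nP_n\log(1+h)-n\log(1+\int h\varphi_{\nu,\tau})$ and using (2.4), we obtain weak convergence in the uniform norm:

$$L-L_0\Rightarrow-\tfrac12\xi_1^2-\xi_2^2+\Lambda(\theta),\qquad \Lambda(\theta)=\int\kappa_\theta\,dW+d\int y^k\kappa_\theta-\tfrac12\int\kappa_\theta^2. \tag{2.5}$$

Let $T_l$ be the event $\Lambda(\theta_l)>\max_{\partial B_l}\Lambda$. On $T_l$, the limit in (2.5) is larger at the center of $[-1,1]^2\times B_l$ than anywhere on its boundary. This property is open in the uniform norm, and it forces an interior local maximum.

We claim that $\Pr(T_0)>0$. By the Cameron–Martin theorem, for each $e\in L^2(\mathbb R)$ the law of $\Lambda$ on $C(B_0)$ is equivalent to that of $\Lambda+\int\kappa_\theta e$. For $e=\kappa_{\theta_0}-d\,y^k1\{|y|\le R\}$, the latter process is

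$$\tfrac12\|\kappa_{\theta_0}\|_2^2-\tfrac12\|\kappa_\theta-\kappa_{\theta_0}\|_2^2+\int\kappa_\theta\,dW+d\int_{|y|>R}y^k\kappa_\theta .$$

Distinct normal densities are linearly independent, so $\|\kappa_\theta-\kappa_{\theta_0}\|_2$ is bounded away from zero on $\partial B_0$. The last term is uniformly small for large $R$. The stochastic integral is uniformly small with positive probability, because a centered Gaussian law on a separable Banach space charges every ball about zero (Bogachev, 1998). This proves the claim, and the portmanteau theorem gives (a).

If $d=0$, the indicators of the $T_l$ form a stationary ergodic sequence, since they are obtained by shifting the increments of $W$. Infinitely many $T_l$ therefore occur almost surely. Applying the portmanteau theorem to arbitrarily large finite collections of boxes gives (b).

*Components at extreme observations.* Now let $c=c_n\ge1/n$. The numbers $t_n/c$ and $1/(c\log n)$ are bounded away from zero in case (a), and tend to infinity in case (b).

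Fix $N\ge m-1$ and a large constant $R$. Let $Q_j=e^{Y_j^2/2}/(nc)$, and let $\Delta_j$ be the distance from $Y_j$ to the nearest other observation. Consider the event

$$Q_j\ge R\quad\text{and}\quad\Delta_j\ge Rc\sqrt{\log n}\qquad\text{for all }j\le N. \tag{2.6}$$

We have $Q_j=(t_n/c)\exp\{b_n(|Y_j|-b_n)+o_P(1)\}$. Also, $\Delta_j$ is at least the smallest gap among $|Y_1|,\dots,|Y_{N+1}|$. By the limit law of (2.3), the probability of (2.6) has a positive lower limit in case (a), and tends to one in case (b).

Choose a set $J$ of $m-1$ indices from $\{1,\dots,N\}$, and use it to label the narrow components:

$$\alpha_j=a_j/n,\qquad\sigma_j=c\tau s_j,\qquad\mu_j=Y_j+\sigma_ju_j\qquad(j\in J).$$

The broad component has weight $\beta=1-\sum_J\alpha_j$. Restrict attention to the box $a_j\in[\frac12,2]$, $|u_j|\le1$, $s_j\in[1,2]$, $\xi\in[-1,1]^2$. Near this box, the constraint $\rho\ge c$ says exactly that every $s_j\ge1$.

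Put $h_j=\alpha_j\varphi_{\mu_j,\sigma_j}/(\beta\varphi_{\nu,\tau})$. With probability tending to one, $\max X_i^2\le4v\log n$. Hence, uniformly in $i$ and over the box,

$$h_j(X_i)=(1+o_P(1))\,\frac{a_je^{X_i^2/2}}{ncs_j}\,K\Big(\frac{X_i-\mu_j}{\sigma_j}\Big).$$

In particular $h_j(Y_j)=(1+o_P(1))Q_ja_jK(u_j)/s_j$. On (2.6), apart from an event of vanishing probability, every other observation has $h_j(X_i)\le3n^{2v-R^2/32}\le n^{-2}$. Adding $n\log\beta+\sum_i\log(1+\sum_Jh_j(X_i))$ to (2.4) gives

$$L=L_0+\sum_J\log Q_j-\tfrac12\xi_1^2-\xi_2^2+\sum_J\big(\log a_j-a_j-\tfrac12u_j^2-\log s_j\big)+O(R^{-1})+o_P(1).$$

Without its error terms, this expression has a unique maximum at $\xi=0$, $a_j=1$, $u_j=0$, $s_j=1$. For sufficiently large fixed $R$, the maximum of $L$ over the box therefore avoids every face except possibly those with $s_j=1$. It is thus a local maximum relative to $\Gamma_c$, with $\rho\le2c\to0$. Different sets $J$ give different maximizers, and $N$ is arbitrary. This proves (a) and (b). □

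In both constructions the fitted density tends to $\varphi$, so these maximizers are inconsistent. Those of the first construction differ from the ones Day described. For $k=1$ and $\omega\asymp n^{-1/3}$, each narrow component extends over about $n^{2/3}$ observations.

## 3. Elimination of the spurious maximizers

The converse for $m=2$ uses only the first-order conditions for a constrained maximum. The required probability bounds are collected first, after which the argument is deterministic.

**LEMMA 3.1.** *Suppose $c_n/c_n^*\to\infty$, and put $M_n=\min\{\log n,(c_n/c_n^*)^{1/2}\}$. Fix $0<\eta<1/(2v)$, with $\eta>1/2$ if $v<1$. The following hold with probability tending to one.*

*(i) $\sup|D_n|+|P_nx|+|P_nx^2-1|\le n^{-1/2}\log n$, and $P_ne^{\eta x^2}\le C$.*

*(ii) For every zero $x_0$ of $f-\varphi$ and every $x$,*
$$|D_n(x)-D_n(x_0)|\le M_n(nc_n)^{-1/2}(|x-x_0|+c_n).$$

*(iii) If $v<1$, then $G_n(x)=\int_{-\infty}^x(1/\varphi)\,dD_n$ satisfies $\sup|G_n|\le M_nc_n^*$.*

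*(iv) If $v>1$, every closed half-line $I$ satisfies $P_n(I)\le M_nP(I)$ and $P(I)\le M_n\max\{P_n(I),1/n\}$.*

**PROOF.** Part (i) follows from $\sup|D_n|=O_P(n^{-1/2})$, Chebyshev's inequality and the law of large numbers.

For (ii) and (iii) we use the maximal inequality

$$E\sup_x|(P_n-P)(\psi1_{(-\infty,x]})|\le C(P\psi^2/n)^{1/2} \tag{3.1}$$

(van der Vaart and Wellner, 1996, Theorem 2.14.1). Taking $\psi$ to be the indicator of $|x-x_0|\le2^lc_n$ and summing over $l\ge0$ gives

$$E\sup_x\frac{|D_n(x)-D_n(x_0)|}{|x-x_0|+c_n}\le C\sum_l\frac{(2^lc_n/n)^{1/2}}{2^lc_n}\le C(nc_n)^{-1/2}.$$

Since $M_n\to\infty$, (ii) follows.

For (iii), fix $A>0$, and let $B=b_n+A/b_n$ and $\psi=1_{[-B,B]}/\varphi$. Some $|X_i|$ exceeds $B$ with probability at most $e^{-A/v}+o(1)$. Otherwise, $\sup|G_n|$ is at most the supremum in (3.1) plus $\int_{|x|>B}f/\varphi$. By (2.1) and l'Hôpital's rule, this integral is $O(S(B)/\varphi(B))=O(t_n)$. In the same way, $P\psi^2=O(S(B)/\varphi(B)^2)=O(nt_n^2)$ if $v>1/2$, while $P\psi^2\le n^{o(1)}$ if $v\le1/2$. As $A$ is arbitrary, $\sup|G_n|=O_P(t_n+n^{-1/3})=O_P(c_n^*)$.

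For (iv), represent the uniform order statistics $U_{(i)}$ as ratios of sums of exponential variables. The strong law shows that $\max_i nU_{(i)}/i$ and $\max_i i/(nU_{(i)})$ are $O_P(1)$. Apply this in each tail. □

For $v>1$, put $M(x)=2$ if $x^2\le\frac12\log n$, and $M(x)=M_n$ otherwise. Thus $M(x)\le2+2x^2$. For large $n$ and $x\ge0$, (i) and (iv) give

$$P[x,\infty)/M(x)\le P_n[x,\infty)\le M(x)P[x,\infty), \tag{3.2}$$

where the lower bound requires $x\le\max X_i$. Part (iv) also gives $\max X_i\ge\sqrt{2\log n}$, since $P[\sqrt{2\log n},\infty)=n^{-1/v+o(1)}>M_n/n$. The same statements hold in the left tail.

**THEOREM 3.2.** *Let $m=2$ and $v\ne1$. There is an $\varepsilon_0>0$, depending only on $f$, with the following property. If $c_n/c_n^*\to\infty$, then with probability tending to one there is no $\varepsilon_0$-spurious maximizer over $\Gamma_c$ for any $c\ge c_n$.*

**PROOF.** Write $p=\alpha\varphi_{\mu,\sigma}+\beta\varphi_{\nu,\tau}$, with $\sigma<\tau$, $\alpha,\beta>0$ and $\alpha+\beta=1$. Put

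$$g=\beta\varphi_{\nu,\tau},\qquad h=\alpha\varphi_{\mu,\sigma}/g,\qquad w=h/(1+h),\qquad H=h(\mu),\qquad z=(x-\mu)/\sigma.$$

At a constrained local maximizer, $\alpha$, $\mu$ and $\nu$ may be varied freely. Both standard deviations may be multiplied by a common factor, and $\sigma$ may be increased. Hence, for some $\lambda\in[0,\alpha]$,

$$\begin{aligned}P_nw&=\alpha,& P_n(wx)&=\alpha\mu,& P_n(wx^2)&=\alpha\mu^2+(\alpha-\lambda)\sigma^2,\\ P_n(1-w)&=\beta,& P_n((1-w)x)&=\beta\nu,& P_n((1-w)x^2)&=\beta\nu^2+(\beta+\lambda)\tau^2.\end{aligned} \tag{3.3}$$

These conditions do not involve $c$. They show that $\pi=(\varphi_{\mu,\sigma}/p)P_n=(w/\alpha)P_n$ is a probability measure with mean $\mu$ and variance at most $\sigma^2$. In particular $\mu$ lies in the range of the sample, and Chebyshev's inequality gives

$$\alpha\le\tfrac43P_n[\mu-2\sigma,\mu+2\sigma]. \tag{3.4}$$

We shall prove the following claim.

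*There is no sequence of sample sizes $n\to\infty$, samples satisfying (i)–(iv), and solutions of (3.3), for which $c_n\le\sigma/\tau\to0$.*

The claim implies the theorem. Indeed, it provides an $\varepsilon>0$, possibly depending on the sequence $(c_n)$, such that with probability tending to one no solution has ratio in $[c_n,\varepsilon]$. Let $\varepsilon_0$ be the value obtained for the sequence $c_n'=(c_n^*)^{1/2}$. For any other sequence, $[c_n,\varepsilon]$ and $[c_n',\varepsilon_0]$ eventually cover $[c_n,\varepsilon_0]$.

Suppose, then, that a sequence as in the claim exists. We pass to subsequences freely.

*Step 1. The smaller standard deviation tends to zero.* Otherwise we may assume $\tau\to\infty$. By (3.3), $\beta\to0$, and so $P_n((1-w)x^2)\le(\beta P_nx^4)^{1/2}\to0$. It follows from (3.3) and (i) that $\lambda\to0$, $\mu\to0$ and $\sigma\to1$. Consider the probability measure $\pi'=(\varphi_{\nu,\tau}/p)P_n$.

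If $v<1$, then $p\ge C^{-1}e^{-\eta x^2}$. The total mass of $\pi'$ is at most $C\tau^{-1}P_ne^{\eta x^2}\to0$, a contradiction.

If $v>1$, let $T=\min\{\log(1/\beta),\log n\}$, which tends to infinity. At each observation, $\varphi_{\nu,\tau}/p\le\min(1/\beta,n)=e^T$. Jensen's inequality gives

$$e^{\eta(\nu^2+\tau^2)}\le\pi'(e^{\eta x^2})\le Ce^T,$$

so $\nu^2+\tau^2=O(T)$. Since $\tau\to\infty$, it follows that $\log\varphi_{\nu,\tau}(x)=o(x^2)$ uniformly for $x\ge\sqrt{2T}$. On that half-line,

$$\varphi_{\nu,\tau}/p\ge\tfrac12\min(1/\beta,\ \varphi_{\nu,\tau}/\varphi_{\mu,\sigma})\ge e^{(1-o(1))T}.$$

By (3.2), the half-line has empirical probability at least $e^{-(1/v+o(1))T}$. Its $\pi'$-mass therefore tends to infinity, again a contradiction.

Thus $\sigma\to0$. By (3.4) and (i), $\alpha\to0$, and then $\alpha\mu^2\le(\alpha P_nx^4)^{1/2}\to0$. Adding the two rows of (3.3) yields

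$$|\nu|+|\tau-1|=O\big(\alpha(1+\mu^2)+n^{-1/2}\log n\big)\to0. \tag{3.5}$$

In particular, $\sigma\ge c_n/2\ge n^{-1/3}$ eventually.

*Step 2. A narrow component over evenly spread data must be low.* Let $Q$ be the image of $P_n/(\sigma f(\mu))$ under $x\mapsto z$. We show that if $\sigma\mu\to0$ and $Q$ converges vaguely to Lebesgue measure, then

$$H\to0\qquad\text{and}\qquad\limsup f(\mu)/g(\mu)\le1. \tag{3.6}$$

Locally uniformly in $z$, we have $g(\mu+\sigma z)/g(\mu)\to1$, and hence $h(\mu+\sigma z)/H\to K(z)$. Suppose $H\to H_\infty\in(0,\infty]$. Then $w(\mu+\sigma z)\to w_\infty(z)$, where $w_\infty=K/(K+1/H_\infty)$.

By (3.3), $P_n(w(z^2-1))\le0$. Discarding the nonnegative contribution from $|z|>A$ gives $\int_{-A}^A(z^2-1)w_\infty\,dz\le0$ for every $A>1$. But $w_\infty/K$ is strictly increasing in $|z|$, and $\int(z^2-1)K=0$. Therefore $\int(z^2-1)w_\infty\in(0,\infty]$, a contradiction.

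So $H\to0$, and

$$1\ge\pi(|z|\le A)=\frac{f(\mu)}{g(\mu)}\Big(\int_{-A}^A\varphi+o(1)\Big)$$

for every $A$. This proves (3.6).

*Step 3. The mean $\mu$ cannot have a finite limit $x_0$.* Suppose it does. Since $\sup|D_n|/\sigma\to0$, Step 2 applies and $H\to0$. Write

$$f(x)/\varphi(x)-1\sim a(x-x_0)^j\quad(x\to x_0),\qquad a\ne0,\quad0\le j\le k.$$

Put $\delta=|\mu-x_0|+\sigma$ and $\Delta=\delta^j+H$. We may assume

$$(\mu-x_0)/\delta\to u,\qquad\sigma/\delta\to s,\qquad a\delta^j/\Delta\to A,\qquad H/\Delta\to B.$$

Here $|u|+s=1$, $B\ge0$ and $(A,B)\ne(0,0)$.

Let $q(z)$ be one of $1$, $z$, $z^2-1$, and put $\zeta(z)=q(z)\varphi(z)/p(\mu+\sigma z)$. We have $1/p(\mu+\sigma z)\le1/g(\mu+\sigma z)\le Ce^{z^2/8}$. The derivative of $\log p(\mu+\sigma z)$ is a convex combination of the logarithmic derivatives of the two components, so it is $O(1+|z|)$. Thus $|\zeta'(z)|\le Ce^{-z^2/4}$. With $Z$ standard normal, integration by parts gives

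$$\pi(q)-E\Big[q(Z)\frac fp(\mu+\sigma Z)\Big]=-\frac1\sigma\int\zeta'(z)\{D_n(\mu+\sigma z)-D_n(x_0)\}\,dz. \tag{3.7}$$

If $j=0$, the right side is $o(1)$ by (i). If $j\ge1$, use (ii) and

$$M_n(nc_n)^{-1/2}=c_n^k\,M_n(nc_n^{2k+1})^{-1/2}=o(c_n^k).$$

Since $c_n\le2\sigma\le2\delta$, the right side of (3.7) is then $o(c_n^k\delta/\sigma)=o(\delta^k)$. In both cases it is $o(\Delta)$.

Next, decompose

$$\frac fp-1=\frac{f-\varphi}p+\frac{\varphi-g}p-w.$$

Since $\alpha=O(\sigma H)$ and $\delta^j\ge n^{-k/(2k+1)}$ eventually, (3.5) gives $\sup|\varphi-g|=o(\Delta)$. At $x=\mu+\sigma z$ we also have $|f-\varphi|\le C\delta^j(1+|z|)^j$ and $w\le CH$. Hence

$$\Delta^{-1}\Big\{\frac fp(\mu+\sigma z)-1\Big\}\to A(u+sz)^j-BK(z),$$

with domination by $C(1+|z|)^je^{z^2/8}$.

By (3.3), $\pi(q)-Eq(Z)$ is zero for $q=1$ and $q=z$, and is nonpositive for $q=z^2-1$. Divide by $\Delta$ and use (3.7). With $U=u+sZ$, the limits are

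$$A\,EU^j=\frac B{\sqrt2},\qquad A\,E(ZU^j)=0,\qquad A\,E\{(Z^2-1)U^j\}+\frac B{2\sqrt2}\le0. \tag{3.8}$$

The first relation shows that $A\ne0$.

If $j=0$ or $s=0$, then $U^j$ is a nonzero constant. The third relation gives $B=0$, contradicting the first.

Otherwise, the second relation reads $jsEU^{j-1}=0$, which forces $j$ to be even and $u=0$. The first then gives $A>0$. Since $E\{(Z^2-1)U^j\}=j(j-1)s^2EU^{j-2}>0$, the third fails.

Thus (3.8) is impossible, and $|\mu|\to\infty$.

*Step 4. The case $v<1$.* Jensen's inequality for $\pi$ gives $\alpha e^{\eta\mu^2}\le C$, so $\alpha\mu^4\to0$. Also $\mu^2\le\max X_i^2=O(\log n)$ by (i). By (3.5), $(|\nu|+|\tau-1|)\mu^2\to0$, and so $\varphi/g\to1$ uniformly on $|x|\le2|\mu|$. On $|x|>2|\mu|$,

$$\varphi_{\mu,\sigma}(x)/g(x)\le C\sigma^{-1}\exp\{x^2-x^2/(8\sigma^2)\}\to0$$

uniformly. Integrating by parts against $G_n$, we get

$$1=P_n(\varphi_{\mu,\sigma}/p)\le2P_n(\varphi_{\mu,\sigma}/\varphi)+o(1)\le2E\frac f\varphi(\mu+\sigma Z)+\frac{C\sup|G_n|}\sigma+o(1).$$

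The expectation tends to zero because $f/\varphi$ is bounded and vanishes at infinity. By (iii), the next term is at most $CM_nc_n^*/c_n\to0$. This is a contradiction.

*Step 5. The case $v>1$.* Here $c_n^*=1/\log n$ for large $n$. By reflection, assume $\mu\to+\infty$.

Suppose first that $\sigma\mu^2$ is bounded. Then $\sigma\mu\to0$ and $\mu^2=O(1/c_n)=o(\log n)$, so $\sigma f(\mu)=n^{-o(1)}$. By (i) and (2.1), $Q$ converges vaguely to Lebesgue measure. But $f(\mu)/g(\mu)=\exp\{(1-1/v+o(1))\mu^2/2\}\to\infty$, contrary to (3.6).

Hence $\sigma\mu^2\to\infty$. Fix $\vartheta>0$ with $\vartheta^2<1-1/v$, and put

$$x_1=\mu-\vartheta\sigma\mu,\qquad x_2=\mu-\tfrac12\vartheta\sigma\mu,\qquad I=[x_1,x_2).$$

By (2.1), eventually

$$\frac{P[x_1,\infty)}{P[x_2,\infty)}=\exp\Big\{\Big(\frac\vartheta{2v}+o(1)\Big)\sigma\mu^2\Big\}\ge2M(\mu)^2.$$

The inequality holds because either $M(\mu)=2$, or else $\sigma\mu^2\ge\frac14c_n\log n\ge M_n^2/4$.

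Since $x_1<\mu\le\max X_i$, (3.2) gives $P_n[x_1,\infty)\ge2P_n[x_2,\infty)$. Using $x_2\le\mu-2\sigma$, (3.4) and (3.2), we deduce

$$P_n(I)\ge P_n[x_2,\infty)\ge\tfrac34\alpha,\qquad P_n(I)\ge\tfrac12P_n[x_1,\infty)\ge e^{-(1/v+o(1))\mu^2/2}.$$

On $I$ we have $\varphi_{\mu,\sigma}/g\ge\exp\{(1-\vartheta^2+o(1))\mu^2/2\}$. Therefore, eventually,

$$\pi(I)\ge\tfrac12P_n(I)\min\Big(\frac1\alpha,\ \inf_I\frac{\varphi_{\mu,\sigma}}g\Big)\ge\tfrac38.$$

Chebyshev's inequality, however, gives $\pi(I)\le4/(\vartheta\mu)^2\to0$. This contradiction proves the claim. □

Theorem 3.2 and Theorem 2.1, the latter applied along subsequences, answer the question of the introduction.

**COROLLARY 3.3.** *Let $m=2$, $v\ne1$, $c_n\in(0,1]$ and $0<\varepsilon\le\varepsilon_0$. The probability that there is an $\varepsilon$-spurious maximizer over $\Gamma_{c_n}$ tends to zero if and only if $c_n/c_n^*\to\infty$. It tends to one if $c_n/c_n^*\to0$.*

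## 4. Concluding remarks

The two purposes of the constraint call for very different values of $c_n$. Consistency permits $c_n=\exp(-n^d)$. Excluding spurious maximizers requires at least $n^{1/3}c_n\to\infty$, for every $m\ge2$ and every $f$ considered here.

As an example, let $f$ be an equally weighted mixture of two normals with a common standard deviation, and let the means be $D>0$ standard deviations apart. Then $v=4/(4+D^2)$, and $\log(f/\varphi)$ is a strictly concave function of $x^2$. Being even and orthogonal to $1$ and $x^2$, the function $f-\varphi$ changes sign at least twice on $(0,\infty)$. It therefore has exactly four zeros, all simple. The critical rate is $n^{-1/3}$ for $D>\sqrt2$, which includes the value $D=2.5$ in Hathaway's numerical test. For $D\le\sqrt2$ it is $n^{-D^2/(4+D^2)+o(1)}$. In contrast, a mixture with equal means and unequal variances has $v>1$, and its critical rate is $1/\log n$.

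Theorem 3.2 also supports the practice of varying the constraint, suggested by Hathaway and developed by García-Escudero et al. (2015). Under its hypotheses, with probability tending to one, the local maximizers with positive weights are the same for every $c\in[c_n,\varepsilon_0]$, and the constraint is active at none of them.

Some matters are not settled here. The constant $\varepsilon_0$ is not explicit, and the borderline case $v=1$ has been excluded. Hathaway also asked whether all spurious maximizers eventually disappear for fixed $c$. For $m=2$, Theorem 3.2 gives an affirmative answer for those with greatly differing standard deviations, but it says nothing about those with $\rho>\varepsilon_0$. Finally, for $m\ge3$ only necessity has been proved. A narrow component can then be attached to a fit with several broad components, and the critical rate may be larger than (2.2).
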